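# Stability in shape optimization for monotone functionals and non-smooth perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shape functionals $J=P+F(G_1,\dots,G_m)$ in $\mathbb R^d$, where $P$ is the perimeter, $F$ is any $C^2$ function, and each $G_i$ is monotone for inclusion and analytic with respect to Lipschitz deformations. No underlying equation and no sign condition is assumed, so the $G_i$ may compete with the perimeter. We prove that a smooth critical shape with positive second derivative is a local minimum, with quadratic growth, in a large class of non-smooth sets. This class consists of the open sets lying between two close parallel sets whose boundary has area at least $r^q$ in every small ball of radius $r$ centered on it. Any $q<d$ is allowed, and the result is false for $q>d$. The main step shows that monotonicity and analyticity alone imply a second order Taylor formula in $H^s$, for every $s>1/2$, on graphs with small Lipschitz norm. For every such functional that is invariant under isometries, we deduce a Payne–Weinberger inequality near the ball, in the same class of sets and with the asymptotically optimal constant.

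*MSC:* 49K20, 49Q10.

## 1. Introduction

### 1.1 Motivation and literature

Let $\Omega^*$ be a critical shape of a functional $J$, with positive second shape derivative. We address the following question:

*which properties of $J$ make $\Omega^*$ a local minimum, and how rough may the competitors be?*

**The two steps.** Dambrine and Lamboley [DL] split this question in two.

The first step concerns smooth perturbations. Its difficulty is that $J$ is differentiable in a strong norm, while its hessian is coercive only in a weak one. They solve it under two structural hypotheses: a decomposition (C) of the hessian, and an improved Taylor formula (IT) whose remainder is measured in the weak norm. The latter has to be proved for each functional; see [DL, Theorem 1.2], [Pr] and [ANTV].

The second step passes to non-smooth perturbations. It usually relies on a regularity theory adapted to the problem [CL, AFM, BDV].

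**Problems with competition.** It is shown in [DL] that the second step can fail. Let
$$E(\Omega)=\min_{u\in H^1_0(\Omega)}\int_\Omega \tfrac12|\nabla u|^2-u .$$
For $-d^2(d+1)<\gamma<0$, the unit ball $B$ minimizes $P+\gamma E$ at fixed volume in a $W^{2,p}$ neighborhood, $p>d$. Yet a small hole lowers the energy. Rayleigh's charged drop is likewise unstable for rough perturbations [GNR, MN].

Positive results are known for particular functionals at the ball.

- Payne and Weinberger [PW] bound the deficit of the first Dirichlet eigenvalue $\lambda_1$ by the isoperimetric deficit for simply connected plane domains. Convex sets are treated in [BNT]. The constants are not optimal near the ball.
- Goldman, Novaga and Ruffini [GNR] treat small charges under a uniform ball condition.
- The closest work is by Prunier [Pr]. He reaches the optimal threshold for $P-c\lambda_1$ among $C^{1,\alpha}$ graphs and among convex sets, and treats Lipschitz graphs for small $c$ or small charge. He asks whether the optimal threshold persists for Lipschitz graphs and for simply connected plane sets.

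We show that both steps follow from two soft properties of the terms added to the perimeter, at any smooth shape.

### 1.2 Neighborhoods of shapes

Throughout, $d\ge2$ and $\Omega^*\subset\mathbb R^d$ is a bounded open set of class $C^\infty$. Its boundary $\Gamma$ has outer normal $\boldsymbol n$, second fundamental form $\boldsymbol B$ and mean curvature $H=\operatorname{tr}\boldsymbol B$. The signed distance $b$, negative in $\Omega^*$, and the projection $\Pi$ onto $\Gamma$ are smooth on the closure of a tube $U=\{|b|<t_0\}$.

**Normal graphs.** For a small continuous function $h$ on $\Gamma$, set
$$\Omega^*_h=(\Omega^*\setminus U)\cup\{y+t\boldsymbol n(y):\ y\in\Gamma,\ -t_0<t<h(y)\}.$$
For smooth $\varphi$, the first two derivatives of $t\mapsto G(\Omega^*_{t\varphi})$ at $0$ are denoted $\ell_1[G](\varphi)$ and $\ell_2[G](\varphi,\varphi)$. We set $P(\Omega)=\mathcal H^{d-1}(\partial\Omega)$, so that
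$$\ell_1[P](\varphi)=\int_\Gamma H\varphi,\qquad \ell_2[P](\varphi,\varphi)=\int_\Gamma|\nabla\varphi|^2+(H^2-\|\boldsymbol B\|^2)\varphi^2 .$$

**Thick sets.** Let $\mathcal V_\varepsilon$ be the class of all open sets $\Omega$ with $\Omega^*_{-\varepsilon}\subset\Omega\subset\Omega^*_\varepsilon$. Let $\mathcal V^q_\varepsilon$ consist of those $\Omega\in\mathcal V_\varepsilon$ with $P(\Omega)<\infty$ such that, for all $r\le\varepsilon$,
$$\mathcal H^{d-1}(\partial\Omega\cap B(x,r))\ge r^q\qquad\text{for every }x\in\partial\Omega. \tag{1.1}$$
Such sets need not be graphs, and may have cusps or cracks.

**Distance.** Let $\nu$ be the outer normal on the reduced boundary $\partial^*\Omega$. In the spirit of [FJ], we set
$$\operatorname{Exc}(\Omega)=P(\Omega)-\int_{\partial^*\Omega}\nu\cdot\nabla b\ \ge0,\qquad \sigma(\Omega)^2=\operatorname{Exc}(\Omega)+|\Omega\Delta\Omega^*|^2 .$$
For small Lipschitz graphs, $\sigma(\Omega^*_h)$ is comparable to $\|h\|_{H^1(\Gamma)}$.

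### 1.3 Main results

We consider real functionals $G$, defined on some $\mathcal V_{\varepsilon_0}$, with the following properties.

**Assumption (M).** $G$ is either nondecreasing or nonincreasing for inclusion.

**Assumption (A).** The map $\mathcal G:\theta\mapsto G((\mathrm{Id}+\theta)(\Omega^*))$ is real analytic at $0$ in $W^{1,\infty}(\mathbb R^d,\mathbb R^d)$. Equivalently, it extends to a bounded holomorphic function on a ball around $0$ in $W^{1,\infty}(\mathbb R^d,\mathbb C^d)$.

In the usual examples, (A) follows from a change of variables and requires no estimate on the solutions.

**1. Stability.**

**Theorem 1.1.** *Let $G_1,\dots,G_m$ satisfy (M) and (A), let $F$ be $C^2$ near $(G_i(\Omega^*))_i$, and let $J=P+F(G_1,\dots,G_m)$. Then $\ell_2[J]$ extends continuously to $H^1(\Gamma)$. Assume that*
$$\ell_1[J]=0\qquad\text{and}\qquad \ell_2[J]>0\ \text{ on }H^1(\Gamma)\setminus\{0\}. \tag{1.2}$$
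*Then for every $q<d$ there is $c>0$ such that, for all small enough $\varepsilon$,*
$$J(\Omega)\ge J(\Omega^*)+c\,\sigma(\Omega)^2\qquad\text{for every }\Omega\in\mathcal V^q_\varepsilon. \tag{1.3}$$

For $q>d-1$, testing (1.3) on smooth graphs shows that (1.2) is also necessary. Theorem 3.1 is the version with a volume constraint and translation invariance. Section 6 shows that $q>d$ cannot be allowed.

**2. The Taylor formula is automatic.**

**Theorem 1.2.** *Let $G$ satisfy (M) and (A), and let $1/2<s\le1$. Then $\ell_1[G]$ is integration against a $C^\infty$ function, and $\ell_2[G]$ extends continuously to $H^s(\Gamma)$. Moreover, there are $\eta,\kappa,C>0$ such that*
$$\Big|G(\Omega^*_h)-G(\Omega^*)-\ell_1[G](h)-\tfrac12\ell_2[G](h,h)\Big|\le C\|h\|_{H^s(\Gamma)}^{2+\kappa}$$
*whenever $\|h\|_{W^{1,\infty}(\Gamma)}\le\eta$.*

Thus hypotheses (C) and (IT) of [DL] need not be checked for the functionals of Theorem 1.1. No $s<1/2$ is possible, since the hessian of $E$ has order one.

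**3. Thick sets lie between two close Lipschitz graphs.**

**Theorem 1.3.** *Let $d-1<q<d$, $\frac12<s<\frac{d+1-q}2$ and $0<L\le\frac12$. There is $C$ with the following property. If $\varepsilon$ is small and $\Omega\in\mathcal V_\varepsilon^q$, there are $L$-Lipschitz functions $h,w$ on $\Gamma$, with $|h|\le\varepsilon$ and $0\le w\le2\varepsilon$, and a Borel set $A\subset\Gamma$, such that:*

(i) $\Omega^*_{h-w}\subset\Omega\subset\Omega^*_{h+w}$;

(ii) $\|w\|_{L^1}+\|w\|^2_{H^s}\le C\varepsilon^{d+1-q-2s}\operatorname{Exc}(\Omega)$;

(iii) $|\Gamma\setminus A|\le C\operatorname{Exc}(\Omega)$ *and* $\int_A\big(\sqrt{1+|\nabla h|^2}-1\big)\le(1+C\varepsilon)\operatorname{Exc}(\Omega)$.

**About the proofs.** By (i) and (M), $G(\Omega)$ lies between its values on two graphs. By (ii) and Theorem 1.2, these values agree to second order. This replaces the regularity theory of the second step.

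Theorem 1.2 rests on the invariance of shapes under tangential diffeomorphisms, which [DL] use to prove the structure theorem for shape hessians. This invariance lets us compare one perturbation with a sum of many randomly moved copies of it, and monotonicity bounds the effect of that sum.

Several tools are borrowed. Deriving estimates from smoothness under such motions is reminiscent of Beals [Be]. Random translates are used in this way by Stein [St], and averaging over roots of unity is taken from Aron and Globevnik [AG]. The function $h$ in Theorem 1.3 is the classical Lipschitz approximation of geometric measure theory; compare [Ma, Chapter 23].

Our results require a perimeter term and a $C^\infty$ reference shape. The constants $c$ and $\varepsilon$ are not explicit, and we do not settle the borderline case $q=d$.

### 1.4 Old and new applications

Assumptions (M) and (A) hold for Dirichlet energies, capacities and eigenvalues, whether local or fractional. They also hold for clamped plates, elastic cavities and the Stokes drag. Proposition 5.1 gives the precise conditions.

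For every isometry invariant $G$ satisfying (M) and (A) at the ball, we obtain
$$G(\Omega)-G(B)\le\Lambda\,\big(P(\Omega)-P(B)\big)$$
for thick sets with the volume of $B$ and small deficit. Here $\Lambda$ is any number above the value given by the second variation (Theorem 5.2).

In particular, the local minimality results of [DL] for $P+\gamma E$ and $P+\gamma\lambda_1$ extend to thick sets. The charged ball is stable among thick sets up to Rayleigh's critical charge. The case $G=\lambda_1$ covers both classes proposed in [Pr], with closeness measured by $\varepsilon$ or by the isoperimetric deficit.

Section 2 proves Theorem 1.3, and Section 3 deduces the stability theorems. Section 4, which is independent of these two, proves Theorem 1.2. Sections 5 and 6 contain the applications and counterexamples.

## 2. On thick sets

### 2.1 Examples

Suppose a family of sets satisfies $\mathcal H^{d-1}(\partial\Omega\cap B(x,r))\ge cr^{q_0}$ for $x\in\partial\Omega$ and $r\le r_0$, with fixed $c$, $r_0$ and $q_0<d$. Then it satisfies (1.1) at small scales for any $q\in(q_0,d)$. This covers the following families.

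- **Plane sets whose boundary components have diameter at least $2r_0$.** Connectedness gives length at least $r$. This includes simply connected domains of diameter at least $2r_0$.

- **Sets with uniform inner and outer volume densities.** Here $q_0=d-1$, by the relative isoperimetric inequality. Examples are uniformly Lipschitz sets, and convex sets in $\mathcal V_\varepsilon$.

- **Graphs bounded in $C^{0,\alpha}$, with $\frac{d-2}{d-1}<\alpha\le1$.** Here $q_0=1+\frac{d-2}\alpha$.

To check the last claim, work in a chart with $h(0)=0$. Let $D_r\subset\mathbb R^{d-1}$ be the ball of radius $r$. Then $|h|\le r/4$ on $D_\rho$, where $\rho=cr^{1/\alpha}\le r$. If $|h|<r/2$ on half of $D_r$, the graph has area at least $cr^{d-1}$ in $D_r\times(-r,r)$. Otherwise we may assume that $h\ge r/2$ on a quarter of $D_r$. The relative isoperimetric inequality then gives $\mathcal H^{d-2}(D_r\cap\{h=t\})\ge c\rho^{d-2}$ for $r/4<t<r/2$. By the coarea inequality, the area is at least $cr\rho^{d-2}$.

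### 2.2 The excess

The coordinates $x=y+t\boldsymbol n(y)$ have Jacobian
$$j(y,t)=\det(I+t\boldsymbol B)=1+tH+\tfrac{t^2}2(H^2-\|\boldsymbol B\|^2)+O(t^3).$$
We take $t_0$ so small that $\frac12\le j\le2$ and $|D\Pi|\le2$ in $U$. We have $\Delta b=\partial_tj/j$, and the divergence theorem gives
$$P(\Omega)-P(\Omega^*)=\operatorname{Exc}(\Omega)+\int_U(1_\Omega-1_{\Omega^*})\,\Delta b. \tag{2.1}$$
We use the nonnegative measures
$$\mathsf a=\mathcal H^{d-1}\llcorner\partial\Omega,\qquad \mathsf e=\mathsf a-(\nu\cdot\nabla b)\,\mathcal H^{d-1}\llcorner\partial^*\Omega,\qquad\bar{\mathsf e}=\Pi_\#\mathsf e .$$
The last two have total mass $\operatorname{Exc}=\operatorname{Exc}(\Omega)$.

### 2.3 Proof of Theorem 1.3

**Step 1: projection onto $\Gamma$.** For smooth $\varphi$ on $\Gamma$, the field $j^{-1}(\varphi\circ\Pi)\nabla b$ is divergence free in $U$. Hence, for Borel sets $S\subset\Gamma$,
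$$\int_{\partial^*\Omega\cap\Pi^{-1}S}j^{-1}\,\nu\cdot\nabla b=|S|,\qquad\text{and so}\qquad \mathsf a(\Pi^{-1}S)\le2|S|+4\bar{\mathsf e}(S). \tag{2.2}$$

Define the mean height
$$v(y)=\int_{-t_0}^{t_0}\big(1_\Omega(y+t\boldsymbol n(y))-1_{t<0}\big)\,dt,\qquad |v|\le\varepsilon .$$
If $Y$ is a smooth tangent field on $\Gamma$, then $\tilde Y=j^{-1}(I+t\boldsymbol B)Y$ is orthogonal to $\nabla b$ and has divergence $j^{-1}\operatorname{div}_\Gamma Y$. Thus $\int_\Gamma v\operatorname{div}_\Gamma Y=\int_{\partial^*\Omega}\tilde Y\cdot\nu$. Since $1-(\nu\cdot\nabla b)^2\le2(1-\nu\cdot\nabla b)$, we get $v\in BV(\Gamma)$ and
$$|Dv|(S)\le C\,\bar{\mathsf e}(S)^{1/2}\big(|S|+\bar{\mathsf e}(S)\big)^{1/2}. \tag{2.3}$$

Let $N(y)$ be the number of points of $\partial^*\Omega\cap\Pi^{-1}(y)$. The Jacobian of $\Pi$ on $\partial^*\Omega$ is $j^{-1}|\nu\cdot\nabla b|$. The area formula and (2.2) give
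$$\int_S(N-1)\le2\bar{\mathsf e}(S). \tag{2.4}$$

**Step 2: the function $h$.** Let $\mathcal M$ be the centered maximal operator on $\Gamma$. For $\lambda\le\frac12$ to be fixed, set $A=\{\mathcal M\bar{\mathsf e}\le\lambda^2\}$. The weak type inequality gives $|\Gamma\setminus A|\le C\lambda^{-2}\operatorname{Exc}$. By (2.3), $\mathcal M|Dv|\le C\lambda$ on $A$. By (2.4) and Lebesgue differentiation, $N\le1$ a.e. on $A$.

We use two classical facts, in local charts [AFP, Theorems 3.108 and 5.34].

- For a.e. $y$, the slice of $\Omega$ along $\Pi^{-1}(y)$ has finite perimeter, and its essential boundary is the slice of $\partial^*\Omega$.
- At nearby Lebesgue points, $|v(y)-v(y')|\le C|y-y'|\,\big(\mathcal M|Dv|(y)+\mathcal M|Dv|(y')\big)$.

Each slice contains $\{t<-\varepsilon\}$ and avoids $\{t>\varepsilon\}$. After removing a null set from $A$, we therefore have
$$\partial^*\Omega\cap\Pi^{-1}(y)=\{y+v(y)\boldsymbol n(y)\}\qquad\text{for all }y\in A. \tag{2.5}$$
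Moreover, $v$ is $C_0\lambda$-Lipschitz on $A$ if $\varepsilon\le\lambda$. For distant points this follows from $|v|\le\varepsilon$.

Fix $\lambda$ with $C_0\lambda\le L$. Let $h$ be an $L$-Lipschitz extension of $v|_A$ with $|h|\le\varepsilon$, and let $\Sigma=\partial\Omega_h^*$ be its graph.

By (2.5), $\partial^*\Omega$ and $\Sigma$ coincide above $A$, so their tangent planes agree there almost everywhere. Hence
$$\operatorname{Exc}\ge\int_Aj(y,h)\Big(\sqrt{1+|(I+h\boldsymbol B)^{-1}\nabla h|^2}-1\Big),$$
which proves (iii). Also, $\mathsf a=\mathsf e$ on $\Pi^{-1}(A)\setminus\Sigma$. Applying (2.2) to $\Gamma\setminus A$, we obtain
$$\mathsf a(\mathbb R^d\setminus\Sigma)\le C\operatorname{Exc}. \tag{2.6}$$

**Step 3: the function $w$.** Set $\varrho(x)=|b(x)-h(\Pi x)|$ and
$$w(y)=\sup_{x\in\partial\Omega}\big(\varrho(x)-L|y-\Pi x|\big)_+ .$$
This function is $L$-Lipschitz and $0\le w\le2\varepsilon$. On the normal segment through $y$, the parts $\{t<h-w\}$ and $\{t>h+w\}$ do not meet $\partial\Omega$. The first therefore lies in $\Omega$. The second lies in the closed set $\mathbb R^d\setminus\Omega$, as does its endpoint. This proves (i).

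**Step 4: size of $w$.** Suppose $x\in\partial\Omega$ and $\varrho(x)>\tau>0$, so that $\tau<2\varepsilon$. Since $|\nabla\varrho|\le2$, the ball $B(x,\tau/2)$ avoids $\Sigma$. By (1.1), its $\mathsf a$-measure is at least $(\tau/2)^q$. By (2.6), a maximal $\tau$-separated family of such points has at most $C\tau^{-q}\operatorname{Exc}$ elements.

If $w(y)>\tau$, there are $x\in\partial\Omega$ and $i\ge0$ with $2^i\tau<\varrho(x)\le2^{i+1}\tau$ and $|y-\Pi x|\le2^{i+1}\tau/L$. Using $q>d-1$, we get
$$|\{w>\tau\}|\le C\operatorname{Exc}\sum_{i\ge0}(2^i\tau)^{d-1-q}\le C\tau^{d-1-q}\operatorname{Exc}.$$
Integrating against $\tau^{1-2s}$ on $(0,2\varepsilon)$ gives
$$\int_\Gamma w^{2-2s}\le C\varepsilon^{d+1-q-2s}\operatorname{Exc}.$$
This bounds $\int w$ and $\int w^2$. Finally, by symmetry we may restrict the $H^s$ seminorm to pairs with $w(y')\le w(y)$, so
$$|w|_{H^s}^2\le C\iint\frac{\min(w(y),|y-y'|)^2}{|y-y'|^{d-1+2s}}\,dy'\,dy\le C\int_\Gamma w^{2-2s}.$$
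This proves (ii). ∎

## 3. Stability theorems

### 3.1 Volume constraint and translations

**Theorem 3.1.** *Let $J=P+F(G_1,\dots,G_m)$, with $F$ of class $C^2$ and each $G_i$ satisfying (M) and (A). Assume that, for some $\mu\in\mathbb R$, we have $\ell_1[J-\mu\mathrm{Vol}]=0$ and*
$$\ell_2[J-\mu\mathrm{Vol}](\varphi,\varphi)>0\quad\text{for all }\varphi\in H^1(\Gamma)\setminus\{0\}\text{ with }\int_\Gamma\varphi=0,\ \int_\Gamma x\varphi=0 .$$
*Let $q<d$. Then there is $c>0$ such that, for small $\varepsilon$, the inequality in (1.3) holds for all $\Omega\in\mathcal V^q_\varepsilon$ with the volume and barycenter of $\Omega^*$.*

*If $J$ is translation invariant, the barycenter condition can be dropped. In that case $\sigma$ is evaluated at the translate of $\Omega$ which has the barycenter of $\Omega^*$.*

### 3.2 Second order expansion along thick sets

**Proposition 3.2.** *Let $G_1,\dots,G_m$ satisfy (M) and (A), and let $q<d$. Let $\Omega_n\in\mathcal V^q_{\varepsilon_n}$, with $\varepsilon_n\to0$ and $0<\sigma_n:=\sigma(\Omega_n)\to0$. Along a subsequence, there are Lipschitz functions $h_n$ with $|h_n|\le\varepsilon_n$, a function $\varphi\in H^1(\Gamma)$ and a number $e\ge0$ such that*
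$$h_n/\sigma_n\rightharpoonup\varphi\ \text{ in }H^1,\qquad|\Omega_n\Delta\Omega^*_{h_n}|=o(\sigma_n^2),\qquad\tfrac12\|\nabla\varphi\|_{L^2}^2+\|\varphi\|^2_{L^1}+e=1, \tag{3.1}$$
*and*
$$\begin{aligned}G_i(\Omega_n)&=G_i(\Omega^*)+\ell_1[G_i](h_n)+\sigma_n^2\big(\tfrac12\ell_2[G_i](\varphi,\varphi)+o(1)\big),\\ P(\Omega_n)&=P(\Omega^*)+\ell_1[P](h_n)+\sigma_n^2\big(\tfrac12\ell_2[P](\varphi,\varphi)+e+o(1)\big).\end{aligned}$$

**Proof.** Increasing $q$ enlarges the class, so we may assume $q>d-1$. Fix $s$ as in Theorem 1.3, and note that $s<1$. Let $\eta\le1$ be valid in Theorem 1.2 for all the $G_i$. Theorem 1.3 with $L=\eta/4$ provides $h_n,w_n,A_n$.

By (i) and (ii), $|\Omega_n\Delta\Omega^*_{h_n}|\le C\|w_n\|_{L^1}=o(\sigma_n^2)$. Therefore
$$|\Omega_n\Delta\Omega^*|=(1+o(1))\|h_n\|_{L^1}+o(\sigma_n^2).$$
By (iii) and the Lipschitz bound, $\|\nabla h_n\|_{L^2}\le C\sigma_n$. So along a subsequence, $h_n/\sigma_n$ converges to some $\varphi$, weakly in $H^1$ and strongly in $H^s$. It follows that $\operatorname{Exc}(\Omega_n)/\sigma_n^2\to1-\|\varphi\|_{L^1}^2$.

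Let $A_n'=A_n\cap\{|\nabla h_n|^2\le\sigma_n\}$. Then $|\Gamma\setminus A_n'|\to0$, so $1_{A_n'}\nabla h_n/\sigma_n\rightharpoonup\nabla\varphi$ in $L^2$. By (iii) and lower semicontinuity,
$$1-\|\varphi\|^2_{L^1}\ge\tfrac12\|\nabla\varphi\|_{L^2}^2 .$$
We let $e$ be the difference of the two sides. This proves (3.1).

In (2.1), replacing $\Omega_n$ by $\Omega^*_{h_n}$ in the integral costs $o(\sigma_n^2)$. The integral then equals $\int_\Gamma(j(y,h_n)-1)$. The expansion of $j$ gives the formula for $P$.

By (M), $G_i(\Omega_n)$ lies between the two numbers $G_i(\Omega^*_{h_n\pm w_n})$. Theorem 1.2 applies to both for large $n$. We have $|\ell_1[G_i](w_n)|\le C\|w_n\|_{L^1}=o(\sigma_n^2)$, and $(h_n\pm w_n)/\sigma_n\to\varphi$ in $H^s$. Hence both numbers have the stated expansion. ∎

### 3.3 Proof of Theorem 1.1

The continuity of $\ell_2[J]$ follows from Theorem 1.2 and the chain rule.

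If (1.3) fails, there are $\varepsilon_n\to0$ and $\Omega_n\in\mathcal V^q_{\varepsilon_n}$ with
$$J(\Omega_n)<J(\Omega^*)+\sigma_n^2/n,\qquad\sigma_n=\sigma(\Omega_n). \tag{3.2}$$
Each $G_i(\Omega_n)$ lies between the numbers $G_i(\Omega^*_{\pm\varepsilon_n})$, so it tends to $G_i(\Omega^*)$. By (2.1), $J(\Omega_n)-J(\Omega^*)=\sigma_n^2+o(1)$. Hence $\sigma_n\to0$. Also $\sigma_n>0$, since by Theorem 1.3 the equality $\sigma_n=0$ would force $\Omega_n=\Omega^*$.

Proposition 3.2 and Taylor's formula for $F$ give
$$J(\Omega_n)-J(\Omega^*)=\ell_1[J](h_n)+\sigma_n^2\big(\tfrac12\ell_2[J](\varphi,\varphi)+e+o(1)\big).$$
Together with (1.2) and (3.2), this forces $\varphi=0$ and $e=0$, contradicting (3.1). ∎

### 3.4 Proof of Theorem 3.1

The volume satisfies (M) and (A), so we can repeat the argument with $J-\mu\mathrm{Vol}$. For continuous $f$, (3.1) gives
$$\int_{\Omega_n}f-\int_{\Omega^*}f=\sigma_n\int_\Gamma f\varphi+o(\sigma_n).$$
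The constraints thus yield $\int_\Gamma\varphi=0$ and $\int_\Gamma x\varphi=0$, and we reach the same contradiction.

For the last assertion, the translation has length at most $C\varepsilon$. If $q<q'<d$ and $\varepsilon$ is small, the translate belongs to $\mathcal V^{q'}_{(1+C)\varepsilon}$, and the first part applies. ∎

## 4. About the Taylor formula

We now prove Theorem 1.2. Let $X=W^{1,\infty}(\Gamma,\mathbb C)$, with $\|f\|_X=\|f\|_\infty+\|\nabla f\|_\infty$. For small real $f$, write $g(f)=G(\Omega^*_f)$.

In this section $\alpha\in(0,1)$ is an arbitrarily small exponent. The constants $C$ and $M$ may depend on $G$, $\Gamma$ and $\alpha$, and may change from line to line. They never depend on the degree $k$.

### 4.1 Consequences of invariance and monotonicity

Fix a bounded linear extension operator $\mathcal E:W^{1,\infty}(\Gamma)\to W^{1,\infty}(\mathbb R^d)$ that preserves real functions. For small real $\theta$, the set $(\mathrm{Id}+\theta)(\Omega^*)$ depends only on $\theta|_\Gamma$, because the topological degree depends only on boundary values.

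Let $(\phi_a)$ be a smooth family of diffeomorphisms of $\Gamma$ with $\phi_0=\mathrm{Id}$, where $a$ ranges over a small closed cube $K$ centered at $0$. Set
$$g_a(f)=\mathcal G\big(\mathcal E[\phi_a-\mathrm{Id}+f\,\boldsymbol n\circ\phi_a]\big).$$
The bracket is affine in $f$ and smooth in $a$ with values in $W^{1,\infty}$. The essential point is that $f$ itself is not composed with $\phi_a$.

By (A) and Cauchy's estimates, we can choose $K$ and $\rho>0$ so that every derivative $\partial_a^\beta g_a$ is holomorphic on $\{\|f\|_X<4\rho\}$ and bounded there, uniformly in $a\in K$. For real $f$, the deformed boundary is the normal graph of $f\circ\phi_a^{-1}$. Hence $g_a(f)=g(f\circ\phi_a^{-1})$.

Expand $g_a=\sum_kT_{k,a}$ into homogeneous polynomials, and write $T_k=T_{k,0}$. For $k\geq1$ we have $|T_k(f)|\le M^k\|f\|_X^k$, and
$$T_{k,a}(f\circ\phi_a)=T_k(f)\qquad\text{for all real }f\in X. \tag{4.1}$$

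Let $f,f'$ be real, with norms at most $\rho$. Then $f'$ lies between the functions $f\pm\|f-f'\|_\infty$. Since $g_a$ is monotone, and Lipschitz on the ball of radius $3\rho$,
$$|g_a(f)-g_a(f')|\le C\|f-f'\|_\infty. \tag{4.2}$$

**The first derivative.** Choose $\phi_a$ equal to the translation by $a$ near a compact subset of a chart. For smooth $f$ supported in that subset, differentiate $T_{1,a}(f)=T_1(f\circ\phi_a^{-1})$ at $a=0$. This gives $|T_1(\partial^\beta f)|\le C_\beta\|f\|_X$ for all $\beta$.

So all derivatives of the distribution $\ell_1[G]$ have order at most one, and $\ell_1[G]$ is a smooth function. By (4.2), $T_1$ is continuous for the uniform norm. Hence $T_1=\ell_1[G]$ on all of $X$.

**The higher derivatives.** From now on we take
$$\phi_a(y)=\Pi(y+a),\qquad a\in K\subset\mathbb R^d .$$
For $0<t\le1$, let $Z_t$ be the space of pairs $z=(f,f')\in X^2$, with norm
$$\|z\|=\max\big(\|f\|_X,\ \|f'\|_X,\ t^{-1}\|f-f'\|_\infty\big).$$
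For a homogeneous polynomial $Q$ on $Z_t$, let $\|Q\|$ be the supremum of $|Q|$ on the unit ball.

**Lemma 4.1.** *For $k\ge1$, $|\beta|\le d$ and $c\in K$, the polynomial*
$$Q_{k,\beta,c}(z)=\partial_c^\beta T_{k,c}(f)-\partial^\beta_cT_{k,c}(f')$$
*satisfies $\|Q_{k,\beta,c}\|\le M^kt^{1-\alpha}$ on $Z_t$.*

**Proof.** Let $z$ be real with $\|z\|\le\rho$, and set $\psi(c,\zeta)=g_c(\zeta f)-g_c(\zeta f')$ for $|\zeta|\le1$. For real $\zeta$, (4.2) gives $|\psi|\le Ct$. All $c$-derivatives of $\psi$ are bounded. We use the interpolation inequality
$$\|\psi\|_{C^d(K)}\le C\|\psi\|_{C^0(K)}^{1-d/l}\,\|\psi\|_{C^l(K)}^{d/l}$$
with $l$ large. It gives $|\partial_c^\beta\psi|\le Ct^{1-\alpha/2}$ for real $\zeta$.

The function $\zeta\mapsto\partial_c^\beta\psi(c,\zeta)$ is holomorphic and bounded on the unit disc. Apply the two constants theorem in each half-disc. The harmonic measure of the diameter tends to $1$ as $\zeta\to0$. So there is $r_\alpha>0$ such that $|\partial_c^\beta\psi|\le Ct^{1-\alpha}$ for $|\zeta|\le r_\alpha$.

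The coefficient of $\zeta^k$ is $Q_{k,\beta,c}(z)$. By Cauchy's estimate, its modulus is at most $Cr_\alpha^{-k}t^{1-\alpha}$. This proves the bound for real $z$. The associated symmetric multilinear form has norm at most $e^k$ times larger, and passing to complex $z$ costs a further factor $2^k$. ∎

### 4.2 Averaging over tangential motions

To $z=(f,f')\in Z_t$ we associate the vector valued function on $\Gamma$
$$W[z]=\big(f,\ \nabla f,\ f',\ \nabla f',\ t^{-1}(f-f')\big).$$
Note that $\|z\|\le2\|W[z]\|_\infty$. The next lemma turns a bound in the uniform norm into an averaged bound in $L^2$.

**Lemma 4.2.** *Let $0<\delta<1$, $2\le k\le\log(1/\delta)$ and $p\ge\delta^2$. Let $z\in Z_t$ be smooth, with*
$$|W[z]|\le1,\qquad\int_\Gamma|W[z]|^2\le p,\qquad\operatorname{Lip}W[z]\le\delta^{-2}.$$
*Then every continuous $k$-homogeneous polynomial $Q$ on $Z_t$ satisfies*
$$\frac1{|K|}\int_K|Q(z\circ\phi_a)|\,da\le M^k\,\|Q\|\,p\,\delta^{-\alpha}.$$

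**Proof.** Write $z_a=z\circ\phi_a$, and let $a$ be uniformly distributed in $K$. We have $|W[z_a]|\le2|W[z]\circ\phi_a|\le2$ and $\operatorname{Lip}W[z_a]\le C\delta^{-2}$. For each $y\in\Gamma$,
$$\mathbb E\,|W[z_a](y)|^2\le C\int_U|W[z]\circ\Pi|^2\le Cp. \tag{4.3}$$
If $p\ge\delta^\alpha$, the claim follows from $\|z_a\|\le4$. Otherwise let $N=\lfloor\delta^\alpha/p\rfloor$, so that $\delta^\alpha/(2p)\le N\le\delta^{-2}$.

*1. Superposition.* Choose $\omega(a)\in\mathbb C$, measurable in $a$, with $|\omega(a)|=1$ and $\omega(a)^kQ(z_a)=|Q(z_a)|$. Let $a_1,\dots,a_N$ be uniform in $K$, and let $\zeta_1,\dots,\zeta_N$ be uniform among the $k$-th roots of unity, all independent. Set
$$S=\sum_{i=1}^N\zeta_i\,\omega(a_i)\,z_{a_i}.$$
The expectation of $\zeta_{i_1}\cdots\zeta_{i_k}$ is $1$ if all the indices coincide, and $0$ otherwise. Expanding $Q(S)$ multilinearly gives
$$N\,\mathbb E|Q(z_a)|=\mathbb E\,Q(S)\le\|Q\|\ \mathbb E\|S\|^k .$$
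It remains to prove that $\mathbb E\|S\|^k\le M^k$.

*2. Estimate at one point.* Let $Y(y)$ be the real or imaginary part of a component of $W[S](y)$. It is a sum of $N$ independent variables bounded by $2$. They are centered, because $k\ge2$. By (4.3), their total variance is at most $C\delta^\alpha$.

Put $\lambda=\frac\alpha4\log(1/\delta)$, so that $\delta^\alpha=e^{-4\lambda}$. From $e^x\le1+x+x^2e^{|x|}$ we get
$$\mathbb E\,e^{\pm\lambda Y(y)}\le\exp\big(C\delta^\alpha\lambda^2e^{2\lambda}\big)\le C .$$

*3. Uniform estimate.* Each $Y$ is $C\delta^{-4}$-Lipschitz. Take a $\delta^4$-net of $\Gamma$ with at most $C\delta^{-4d}$ points. Let $Y^*$ be the maximum of $|Y|$ over the net and over all components. Then
$$\|S\|\le C(1+Y^*),\qquad\mathbb E\,e^{\lambda Y^*}\le C\delta^{-4d}.$$
Let $x_1=16d/\alpha$, so that $e^{-\lambda x_1}=\delta^{4d}$ and $\lambda x_1\ge k$. For $x\ge x_1$ we have
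$$(x/x_1)^k\le e^{k(x-x_1)/x_1}\le e^{\lambda(x-x_1)}.$$
Hence $\mathbb E(Y^*)^k\le x_1^k\big(1+\delta^{4d}\,\mathbb Ee^{\lambda Y^*}\big)\le Cx_1^k$. ∎

### 4.3 An almost quadratic estimate in $H^{1/2}$

For $0<t\le1$, let $f_t$ be the mollification of $f$ at a scale proportional to $t$, defined with a partition of unity and charts. We use the standard bounds
$$\begin{gathered}\|f_t\|_X+t\|f_t\|_{C^2}+t^{-1}\|f-f_t\|_\infty\le C\|f\|_X,\qquad\|f_t\|_X\le Ct^{-d}\|f\|_{L^2},\\ \|f_t\|_{H^1}\le Ct^{-1/2}\|f\|_{H^{1/2}},\qquad\|f-f_t\|_{H^{s'}}\le Ct^{s-s'}\|f\|_{H^s}\quad(0\le s'\le s\le1).\end{gathered} \tag{4.4}$$

**Proposition 4.3.** *For every $\alpha\in(0,1)$ there is $M$ such that, for all $k\ge2$ and all real $f\in X$,*
$$|T_k(f)|\le M^k\,\|f\|_{H^{1/2}}^{2-\alpha}\,\|f\|_X^{k-2+\alpha}.$$

**Proof.** Normalize $\|f\|_X=1$ and put $\delta=\|f\|_{H^{1/2}}$. If $k>\log(1/\delta)$, then $1\le e^{2k}\delta^{2-\alpha}$, and the bound $|T_k(f)|\le M^k$ is enough. So assume $k\le\log(1/\delta)$.

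Let $t\in[\delta^2,1]$ be a power of $2$, and let $z=(f_t,f_{t/2})\in Z_t$. By (4.4), a fixed multiple of $z$ satisfies the hypotheses of Lemma 4.2 with $p=\delta^2/t$.

By (4.1), for every $a\in K$,
$$T_k(f_t)-T_k(f_{t/2})=Q_{k,0,a}(z\circ\phi_a).$$
We bound the right side by $\sup_{c\in K}|Q_{k,0,c}(z\circ\phi_a)|$, and use the embedding $W^{d,1}(K)\subset C^0(K)$ in the variable $c$:
$$|T_k(f_t)-T_k(f_{t/2})|\le C\sum_{|\beta|\le d}\int_K|Q_{k,\beta,c}(z\circ\phi_a)|\,dc .$$
The polynomials on the right no longer depend on $a$. Averaging over $a$ and applying Lemmas 4.2 and 4.1, we obtain
$$|T_k(f_t)-T_k(f_{t/2})|\le M^k\,t^{1-\alpha}\,\frac{\delta^2}t\,\delta^{-\alpha}\le M^k\delta^{2-3\alpha}.$$
There are at most $C\log(1/\delta)$ such values of $t$.

Two terms remain in the telescoping sum. At the coarse end, $|T_k(f_1)|\le(C\delta)^k\le C^k\delta^2$. At the fine end, let $t_*$ be the largest power of $2$ strictly below $\delta^2$. Lemma 4.1, applied to $(f,f_{t_*})\in Z_{t_*}$, gives $|T_k(f)-T_k(f_{t_*})|\le M^k\delta^{2-2\alpha}$.

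Summing, $|T_k(f)|\le M^k\delta^{2-4\alpha}$. Since $\alpha$ is arbitrary, the result follows. ∎

Let $R(f)=g(f)-g(0)-\ell_1[G](f)=\sum_{k\ge2}T_k(f)$. Summing a geometric series, we find $\eta_\alpha>0$ such that
$$|R(f)|\le C\|f\|_{H^{1/2}}^{2-\alpha}\qquad\text{for real }f\text{ with }\|f\|_X\le\eta_\alpha. \tag{4.5}$$

### 4.4 Proof of Theorem 1.2

The claim on $\ell_1=\ell_1[G]$ was proved in Section 4.1. Write $\ell_2=\ell_2[G]$.

**Step 1: continuity of the hessian.** Let $f$ be real and smooth. Decompose $f=\sum_{i\ge0}f^{(i)}$, where $f^{(i)}$ is the spectral component of $(1-\Delta_\Gamma)^{1/2}$ in $[2^i,2^{i+1})$. The series converges in $X$.

On functions with frequencies below $2^{l+1}$, Sobolev's embedding gives $\|\cdot\|_X\le C2^{(d+1)l}\|\cdot\|_{H^{1/2}}$. On that subspace, Proposition 4.3 gives $|T_2|\le C2^{(d+1)\alpha l}\|\cdot\|_{H^{1/2}}^2$. By polarization, for $i\le l$,
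$$|\ell_2(f^{(i)},f^{(l)})|\le C\,2^{(d+1)\alpha l}\,2^{-(s-1/2)(i+l)}\|f\|^2_{H^s}.$$
This is summable if $(d+1)\alpha<s-\frac12$. So $\ell_2$ extends continuously to $H^s$, for every $s>\frac12$.

**Step 2: splitting of $h$.** Fix
$$\beta=\frac2{d+1},\qquad\vartheta=\frac{\beta}{12d}\Big(s-\frac12\Big),\qquad\alpha=\frac\vartheta4 .$$
Let $\|h\|_X\le\eta$, with $\eta$ small compared with $\eta_\alpha$ and $\rho$. Then $\delta:=\|h\|_{H^s}$ is small, and we may assume $\delta>0$.

Put $t=\delta^{\beta/(12d)}$, $u=h_t$ and $v=h-u$. By (4.4), $\|u\|_X+\|v\|_X\le C\eta$, and
$$\|u\|_X\le C\delta^{1-\beta/12},\qquad\|u\|_{H^s}\le C\delta,\qquad\|v\|_{H^{1/2}}\le C\delta^{1+\vartheta},\qquad\|v\|_\infty\le C\delta^\beta .$$
The last bound comes from $\|v\|_\infty^{d+1}\le C\|v\|_{L^2}^2$, which holds when $\|v\|_X\le1$.

**Step 3: removing $v$.** For real $|x|\le x_*:=c\,\delta^{-1+\beta/12}$, with $c$ small, set
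$$\Theta(x)=R(xu+v)-R(xu)=g(xu+v)-g(xu)-\ell_1(v).$$
For $\eta$ small we have $x_*\ge1$. By (4.2), $|\Theta|\le C\delta^\beta$. By analyticity, $|\Theta'''|\le Cx_*^{-3}$. Interpolation on $[-x_*,x_*]$ gives
$$|\Theta''|\le Cx_*^{-2}\delta^{\beta/3}\le C\delta^{2+\beta/6}.$$

Let $x_0=\delta^\vartheta$. The functions $v$, $x_0u$ and $x_0u+v$ have $H^{1/2}$ norm at most $C\delta^{1+\vartheta}$. By (4.5),
$$|\Theta(0)|+|\Theta(x_0)|\le C\delta^{(1+\vartheta)(2-\alpha)}\le C\delta^{2+3\vartheta/2}.$$
The mean value theorem now gives
$$|R(h)-R(u)|=|\Theta(1)|\le|\Theta(0)|+\frac{|\Theta(x_0)-\Theta(0)|}{x_0}+\sup|\Theta''|\le C\delta^{2+\vartheta/2}.$$

**Step 4: conclusion.** By analyticity,
$$\big|R(u)-\tfrac12\ell_2(u,u)\big|\le C\|u\|_X^3\le C\delta^{3-\beta/4}.$$
Let $s'$ be the midpoint of $\frac12$ and $s$. By Step 1 and (4.4),
$$|\ell_2(h,h)-\ell_2(u,u)|\le C\delta\|v\|_{H^{s'}}\le C\delta^{2+\vartheta/2}.$$
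The theorem follows with $\kappa=\vartheta/2$. ∎

## 5. Applications

### 5.1 Functionals covered by the theorems

**Proposition 5.1.** *The following functionals satisfy (M) and (A) at $\Omega^*$.*

(a) *The volume, $E$, and the Newtonian capacity of $\overline\Omega$ if $d\ge3$. Also the Dirichlet energy and the capacity associated with $(-\Delta)^s$, $0<s<1$.*

(b) *A sum $\lambda_k+\dots+\lambda_l$ of Dirichlet eigenvalues of $-\Delta$, of $(-\Delta)^s$, of the Lamé operator, or of $\Delta^2$ (clamped plate), provided that at $\Omega^*$ these eigenvalues differ from all the others.*

(c) *The Stokes drag in $\mathbb R^3$, if $\mathbb R^3\setminus\overline{\Omega^*}$ is connected.*

(d) *The minimal linear elastic energy of $\mathcal D\setminus\overline\Omega$, with constant positive definite elasticity tensor, prescribed displacement on $\partial\mathcal D$ and a traction free cavity. Here $\mathcal D\supset\overline{\Omega^*}$ is smooth and bounded, and $\mathcal D\setminus\overline{\Omega^*}$ is connected.*

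**Proof.** Property (M) follows from the variational characterizations, by extending or restricting test functions.

For (A), change variables by $\Phi=\mathrm{Id}+\theta$. Each problem is then posed on a fixed Hilbert space. It suffices to check that its quadratic forms depend analytically on $\theta$. Indeed, energies are then obtained by inverting an analytic family of operators, and sums of eigenvalues are traces of contour integrals of its resolvent.

For second order operators, the coefficients are rational functions of $D\theta$, hence analytic with values in $L^\infty$. In (d) we cut off $\theta$ near $\partial\mathcal D$, and invertibility follows from Korn's inequality.

For $(-\Delta)^s$, the kernel $|x-y|^{-d-2s}$ is multiplied by
$$\det D\Phi(x)\,\det D\Phi(y)\left(\frac{|\Phi(x)-\Phi(y)|^2}{|x-y|^2}\right)^{-(d+2s)/2}.$$
This factor is analytic in $\theta$ with values in $L^\infty(\mathbb R^{2d})$.

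In (c), the constraint becomes $\operatorname{cof}(D\Phi):Du=0$. The velocity–pressure system is invertible at $\theta=0$, since the divergence maps $\dot H^1_0$ of the exterior domain onto $L^2$ [Ga, Section III.3].

For the plate, replace $\theta$ by the Whitney extension of $\theta|_\Gamma$. This extension is linear, smooth off $\Gamma$, and its second derivatives are bounded by $C\|\theta\|_{W^{1,\infty}}/|b|$. Writing $v=u\circ\Phi$, we have
$$(\Delta u)\circ\Phi=\mathcal A_1(D\theta)[D^2v]+\mathcal A_2(D\theta)\big[b\,D^2\theta,\ \nabla v/b\big],$$
with $\mathcal A_1,\mathcal A_2$ rational. By Hardy's inequality, this is an analytic family of bounded operators from $H^2_0(\Omega^*)$ to $L^2(\Omega^*)$, equal to $\Delta$ at $\theta=0$. ∎

### 5.2 Competition with the perimeter

Let $\Omega^*=B$. Let $G$ be defined on nonempty bounded open sets, invariant under isometries, and satisfy (M) and (A).

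By invariance, $\ell_1[G]=\mu\,\ell_1[\mathrm{Vol}]$ for some $\mu$. The form $\ell_2[G-\mu\mathrm{Vol}]$ is diagonal on spherical harmonics, and we denote by $g_k$ its eigenvalue in degree $k$. The corresponding eigenvalue for $P$ is $(k-1)(k+d-1)$. Set
$$\Lambda_G=\sup_{k\ge2}\frac{g_k}{(k-1)(k+d-1)} .$$
Theorem 1.2 gives $g_k=O(k^{2s})$ for all $s>\frac12$, so $0\le\Lambda_G<\infty$.

**Theorem 5.2.** *Let $G$ be as above, $q<d$ and $r_0>0$. Let $\mathcal C$ be the class of bounded open sets of volume $|B|$ that satisfy (1.1) for all $r\le r_0$.*

(i) *For every $\Lambda>\Lambda_G$ there is $\delta>0$ such that*
$$G(\Omega)-G(B)\le\Lambda\big(P(\Omega)-P(B)\big) \tag{5.1}$$
*for all $\Omega\in\mathcal C$ with $P(\Omega)\le P(B)+\delta$. The same inequality holds for all $\Omega\in\mathcal V^q_\varepsilon$ of volume $|B|$, if $\varepsilon$ is small.*

(ii) *For $\Lambda<\Lambda_G$, (5.1) fails along smooth volume preserving perturbations of $B$.*

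(iii) *If $G$ is bounded above on $\mathcal C$, then (5.1) holds on all of $\mathcal C$ for some finite $\Lambda$.*

**Proof.** For $\Lambda>\Lambda_G$, Theorem 3.1 applies to $P-G/\Lambda$. This gives (5.1) in $\mathcal V_\varepsilon^q$ for small $\varepsilon$.

Fix such an $\varepsilon\le r_0$, and let $\Omega_n\in\mathcal C$ with $P(\Omega_n)\to P(B)$. By the quantitative isoperimetric inequality [FMP], after translations $|\Omega_n\Delta B|\to0$. By lower semicontinuity of the perimeter in $\{|b|<\varepsilon/2\}$, the area of $\partial\Omega_n$ outside this shell tends to $0$. By (1.1), $\partial\Omega_n\subset\{|b|<\varepsilon\}$ for large $n$. The sets $\{b\le-\varepsilon\}$ and $\{b\ge\varepsilon\}$ are connected, so $\Omega_n\in\mathcal V_\varepsilon^q$ for large $n$. This proves (i).

For (ii), choose $k\ge2$ with $g_k>\Lambda(k-1)(k+d-1)$, and a spherical harmonic $Y$ of degree $k$. Test (5.1) on the graph of $tY+c(t)$, where the constant $c(t)=O(t^2)$ restores the volume, and let $t\to0$.

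Part (iii) follows from (i), since only sets with $P(\Omega)>P(B)+\delta$ remain. ∎

**Explicit constants.** The computations of [DL, Section 5.2] and [Ni] give
$$\Lambda_E=\frac1{d^2(d+1)},\qquad\Lambda_{\lambda_1}=\frac{4\lambda_1(B)\,(\lambda_1(B)-d)}{d(d+1)P(B)} .$$
In $\mathbb R^3$, normalize the capacity by $\operatorname{Cap}(B)=1$. For $G=-1/(2\operatorname{Cap})$, Rayleigh's computation [Ra] gives $g_k=(k-1)/(4\pi)$ for $k\ge1$, so $\Lambda_G=1/(16\pi)$. Theorem 3.1 then yields the following.

**Corollary 5.3.** *Let $J$ be one of the functionals*
$$P+\gamma E\ \ \big(\gamma>-d^2(d+1)\big),\qquad P+\gamma\lambda_1\ \ \big(\gamma>-1/\Lambda_{\lambda_1}\big),\qquad P+\frac{Q^2}{2\operatorname{Cap}}\ \ \big(d=3,\ Q^2<16\pi\big).$$
*Let $q<d$. There is $c>0$ such that, for small $\varepsilon$, every $\Omega\in\mathcal V_\varepsilon^q$ with volume $|B|$ and barycenter $x_\Omega$ satisfies*
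$$J(\Omega)\ge J(B)+c\,\sigma(\Omega-x_\Omega)^2 .$$

In $\mathbb R^3$, this covers uniformly small graphs that are bounded in $C^{0,\alpha}$, for any $\alpha>1/2$.

## 6. Counterexamples for thin perturbations

The example of [DL] already shows that the exponents above cannot be improved. Part (i) below replaces their single hole by a finely perforated layer, as in [RT].

**Proposition 6.1.** *Let $\gamma<0$ and $J=P+\gamma E$.*

(i) *There is $c>0$ such that every $\mathcal V_\varepsilon$ contains a smooth set $\Omega$ with $|\Omega|=|B|$, $J(\Omega)<J(B)$, and*
$$\mathcal H^{d-1}(\partial\Omega\cap B(x,r))\ge c\,r^d\qquad\text{for all }x\in\partial\Omega,\ r\le1 .$$
*In particular, Theorems 1.1 and 3.1 fail for every $q>d$.*

(ii) *If $d=3$ and $0<\alpha<1/2$, there are graphs $B_h$ with $|B_h|=|B|$, $J(B_h)<J(B)$, and $\|h\|_{C^{0,\alpha}}$ arbitrarily small.*

**Proof.** (i) Fix small $\kappa>0$ and $t<\varepsilon/2$. Consider the cubes of the grid $l\mathbb Z^d$ contained in the shell $\{1-t<|x|<1\}$. Remove from each the concentric closed ball of radius $\rho$, where $\rho^{d-1}=\kappa l^d$. Let $\Omega_l$ be what remains of $B$. As $l\to0$, we have $\rho/l\to0$, $|\Omega_l|\to|B|$, and
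$$P(\Omega_l)\le P(B)+C\kappa t .$$

For functions vanishing on the hole, the Poincaré constant of a cube is at most $Cl^d\rho^{2-d}$ if $d\ge3$, and $Cl^2\log(l/\rho)$ if $d=2$ [RT]. It tends to $0$ in both cases. So every weak $H^1$ limit of the minimizers defining $E(\Omega_l)$ vanishes on the shell. By lower semicontinuity,
$$\liminf_{l\to0}E(\Omega_l)\ge E\big((1-t)B\big)\ge E(B)+c_dt .$$
Choose $\kappa$ with $C\kappa<c_d|\gamma|$. Then $\limsup_{l\to0}J(\Omega_l)<J(B)$.

For the density bound, let $x\in\partial\Omega_l$. If $\operatorname{dist}(x,\partial B)\le r/2$, the outer sphere contributes at least $cr^{d-1}$. Otherwise $x$ lies on a hole, and there are two cases.

- If $r\le Cl$, that hole contributes at least $c\min(r,\rho)^{d-1}\ge c\kappa r^d$.
- If $r\ge Cl$, then $B(x,r)$ contains a ball of radius $r/4$ inside the shell. It therefore contains at least $c(r/l)^d$ holes, of total area at least $c\kappa r^d$.

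A dilation with ratio tending to $1$ restores the volume. For $-d^2(d+1)<\gamma<0$, this contradicts Theorem 3.1 with $q>d$.

These sets are symmetric about $0$. So they also contradict Theorem 1.1 with $q>d$, applied to the penalized functional of [DL],
$$J-\mu\mathrm{Vol}+C(\mathrm{Vol}-|B|)^2+C\Big|\int_\Omega x\Big|^2,$$
where $\mu$ is the Lagrange multiplier and $C$ is large. Note that $\int_\Omega(x_i+2)$ satisfies (M) and (A).

(ii) Fix $y_0\in\partial B$ and $2<p<1/\alpha$. Let $\rho=t^p$ and
$$h(y)=-t\big(1-|y-y_0|/\rho\big)_+ .$$
Then $\|h\|_{C^{0,\alpha}}\le Ct^{1-\alpha p}\to0$ as $t\to0$. The perimeter changes by $O(t\rho)$ and the volume by $O(t\rho^2)$.

Let $z\in H^1_0(B)$ be the difference of the minimizers for $B$ and $B_h$, so that $E(B_h)-E(B)=\frac12\int|\nabla z|^2$. Consider a plane orthogonal to $y_0$, at depth between $t/4$ and $t/2$. On it, $z\ge ct$ on a disc of radius $c\rho$, and $z=0$ outside the concentric unit disc. The energy of $z$ in this plane is thus at least $ct^2/|\log\rho|$. Integrating in the depth,
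$$E(B_h)-E(B)\ge\frac{c\,t^3}{|\log t|}.$$
This dominates $t\rho=t^{1+p}$. A dilation with ratio $1+O(t\rho^2)$ restores the volume. ∎
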